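\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{geometry}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the Monopoly Theorem for Trial-Offer Markets:\\ A First-Moment Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a trial-offer market with social influence, every purchase adds one
unit to the appeal of the product bought. Van Hentenryck, Abeliuk,
Berbeglia, and Berbeglia showed that, when the products are displayed in
order of quality, the market share of the best product tends to one
almost surely. The proofs of this fact that we know rest on stochastic
approximation, on an embedding in continuous time, or on martingale
convergence.

This paper gives a proof that needs none of these tools. It applies to
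any number of products, provided that the best product is unique and has
a positive initial appeal. Give the $k$th purchase a weight of about
$1/k$. A comparison of two harmonic sums shows that the purchases lost
by the best product have finite expected total weight. Almost surely,
they are therefore a vanishing fraction of all purchases.
\end{abstract}

\section{Introduction}

When customers can see what others have bought, early luck is amplified,
and one may ask whether the best product ever recovers from a bad start.
The \textsc{MusicLab} experiment of Salganik, Dodds, and Watts
\cite{SDW} made this concern concrete: The same songs had very different
fortunes in independent copies of one market. Krumme et al.\
\cite{Krumme} later described the data by a model in which customers
first try a product and then decide whether to take it.

Van Hentenryck et al.\ \cite{VABB} analyzed this model under the
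\emph{quality ranking}, which gives better products more visible
positions. Their main result, Theorem 4.3 of \cite{VABB}, says that a
market with distinct qualities almost surely tends to a monopoly for the
best product. They view the market as a generalized P\'olya urn, settle
the case of two products by a theorem of Renlund \cite{Renlund} based on
stochastic approximation, and then eliminate the weaker products one at
a time by comparing urns.

The urn literature, surveyed by Pemantle \cite{Pemantle}, offers shorter
routes. Athreya and Karlin \cite{AK} embedded urns in continuous-time
branching processes, and Janson \cite{Janson} records how the dominance
of the most reinforced color follows in a few lines. Those lines rely on
the theorem that each branching process, once normalized, converges to a
strictly positive limit. Berti et al.\ \cite[Lemma 3]{BCPR} work in
discrete time. They first show that the best color is drawn infinitely
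often, and then that a ratio of powers of the counts is eventually a
nonnegative supermartingale. Beggs \cite{Beggs} used a similar ratio for
reinforcement learning.

This paper proves the monopoly theorem from a single expectation bound,
assuming only that the best product is unique and has a positive initial
appeal. The idea is to study \emph{the set of purchases that the best
product loses, and to show that their reciprocals have a finite sum}.
Such a set has density zero. The only probabilistic limit theorem in the
proof is monotone convergence, in the following form: A series of
nonnegative random variables with summable expectations converges almost
surely.

Two ingredients are borrowed. The first is the use of a harmonic sum in
place of the logarithm of a count, which is standard for reinforced
random walks; see Tarr\`es \cite{Tarres}. The second is the use of the
logarithm of a share as a potential. Volkov \cite[Lemma 2.4]{Volkov}
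does this for the classical P\'olya urn, and in evolutionary finance one
shows that this logarithm is a nonpositive submartingale and so has
finite total drift \cite{AES,DZ}. These arguments are the closest to
ours, and they go through martingale convergence. The step that we have
not seen elsewhere is that the drift of the harmonic potential directly
bounds the weighted count of lost purchases, which makes it unnecessary
to prove that the potential converges.

Section \ref{sec:market} recalls the market and Section
\ref{sec:ranking} the quality ranking. Section \ref{sec:monopoly} states
the results, and Section \ref{sec:discussion} compares the argument with
the earlier ones. The appendix contains the complete proofs, which use
no result from the papers cited.

\section{Trial-Offer Markets}
\label{sec:market}

We use the model of \cite{VABB}. There are $n\geq 2$ products, shown in
a list with $n$ positions. The data are
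\begin{enumerate}
\item an initial \emph{appeal} $A_i\geq 0$ for each product $i$, with
total $A=\sum_i A_i>0$;
\item a \emph{quality} $q_i\in[0,1]$ for each product $i$;
\item a \emph{visibility} for each position, with
$v_1\geq\dots\geq v_n>0$.
\end{enumerate}
A ranking is a permutation $\sigma$ that puts product $i$ in position
$\sigma_i$.

\paragraph{Social Influence}
Participants arrive one at a time. After $t$ of them, product $i$ has
been bought $d_{i,t}$ times, where $d_{i,0}=0$, and its current appeal is
\[
a_{i,t}=A_i+d_{i,t}.
\]
Given the past and the ranking $\sigma$, the next participant tries
product $i$ with probability
\[
p_{i,t}=\frac{v_{\sigma_i}a_{i,t}}{\sum_j v_{\sigma_j}a_{j,t}}.
\]
She then buys it with probability $q_i$ and otherwise leaves without a
purchase. We write $a_i$ for the current appeal when the time is clear.

\paragraph{Monopoly}
Once a purchase has occurred, the \emph{market share} of product $i$ is
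$d_{i,t}/\sum_j d_{j,t}$. The market \emph{converges to a monopoly} for
product $i$ if this share tends to one.

\section{The Quality Ranking}
\label{sec:ranking}

Number the products by decreasing quality, so that the quality ranking
is $\sigma_i=i$. From now on this ranking is used at every step, and we
assume that
\begin{equation}\label{eq:assumption}
q_1>q_2\geq\dots\geq q_n \qquad\text{and}\qquad A_1>0.
\end{equation}
The first condition is weaker than the hypothesis $q_1>\dots>q_n$ of
\cite{VABB}. The second is implicit there and cannot be dropped, because
a product with no appeal is never tried.

Call products $2,\dots,n$ the \emph{rivals}, and put $w_i=v_iq_i$. Every
rival $j$ has $w_j\leq v_1q_j<w_1$. Hence we can fix $\delta>0$ such that
\begin{equation}\label{eq:gap}
w_1-w_j\geq\delta w_j \qquad (2\leq j\leq n).
\end{equation}

\section{The Monopoly of the Best Product}
\label{sec:monopoly}

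This section states the theorem and the two lemmas leading to it.

\paragraph{The Sequence of Purchases}
A participant who buys nothing leaves the appeals unchanged, so time can
be counted in purchases. The formula below is Lemma 4.1 of \cite{VABB}.
It amounts to summing a geometric series, which is done again in the
appendix.

\begin{lemma}\label{lem:next}
Almost surely, there are infinitely many purchases. Given the past, the
next one goes to product $i$ with probability $w_ia_i/W$, where
$W=\sum_j w_ja_j$.
\end{lemma}

\paragraph{The Weight of the Lost Purchases}
Number the purchases $k=0,1,2,\dots$, so that the total appeal just
before purchase $k$ is the constant $A+k$. Let $R_k=1$ if purchase $k$
goes to a rival, and $R_k=0$ otherwise.

Imagine that product 1 earns a reward $1/a_1$ whenever it is bought. Its
successive rewards are $1/A_1$, $1/(A_1+1)$, and so on, so its earnings
can never outrun a harmonic series. However, its expected reward at
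purchase $k$ is already $1/(A+k)$ plus a surplus of at least
$\delta\,\E[R_k]/(A+k)$. The surpluses must therefore fit in the finite
gap between two harmonic series.

\begin{lemma}[Lost Purchases]\label{lem:lost}
Under the quality ranking and assumption \eqref{eq:assumption}, with
$\delta$ as in \eqref{eq:gap},
\[
\delta\sum_{k\geq0}\frac{\E[R_k]}{A+k}
\;\leq\;\sum_{k\geq0}\left(\frac1{A_1+k}-\frac1{A+k}\right)\;<\;\infty .
\]
\end{lemma}

\paragraph{Asymptotic Behavior}
By Lemma \ref{lem:lost}, the lost purchases almost surely have finite
total weight. This forces their frequency to zero, which is the main
theorem of \cite{VABB}.

\begin{theorem}[Monopoly]\label{thm:monopoly}
Suppose that $q_1>q_2\geq\dots\geq q_n$ and $A_1>0$. Under the quality
ranking, almost surely,
\[
\lim_{t\to\infty}\frac{d_{1,t}}{\sum_j d_{j,t}}=1 .
\]
The probability $p_{1,t}$ that product 1 is tried next, and the
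probability $w_1a_{1,t}/\sum_j w_ja_{j,t}$ that it is bought next, also
tend to one almost surely.
\end{theorem}

\noindent
As observed in \cite{VABB}, asymptotic optimality follows.

\begin{corollary}\label{cor:optimal}
Under the hypotheses of Theorem \ref{thm:monopoly}, the quality ranking
obtains $(q_1-o(1))T$ expected purchases from the first $T$
participants. No ranking policy obtains more than $q_1T$.
\end{corollary}

\section{Discussion}
\label{sec:discussion}

The difficulty in the monopoly theorem is that the drift in favor of the
best product vanishes as its share approaches zero. A proof must exclude
the possibility that this product falls behind and stays there. The
reward $1/a_1$ deals with this by a cancellation: The product sells with
probability $w_1a_1/W$, so its expected reward is $w_1/W$, which is at
least $1/(A+k)$ however small its share is. Each of the earlier routes
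spends more on the same point.

\begin{itemize}
\item Stochastic approximation \cite{Renlund,VABB} proves that the share
converges to an equilibrium, and then needs a separate theorem to
exclude the unstable one. Here the existence of the limit and its value
come from one inequality, and all rivals are treated together.

\item The embedding \cite{AK,Janson} constructs a second process,
identifies its jump chain with the urn, and needs both the convergence
of the normalized populations and the positivity of a limit. Here no
process other than the market is constructed.

\item The ratio argument \cite{BCPR} yields a supermartingale only once
the best count is large. It needs a preliminary proof that this count
tends to infinity, and then a convergence theorem. Here the one-step
inequality holds from the first purchase, for every $A_1>0$, and has no
error term.

\item The harmonic martingales of \cite{Tarres} can also be adapted to
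the market. One compensates the harmonic sum of each product, bounds
second moments, applies martingale convergence, and compares the
logarithms of the counts. Here only the harmonic sum of product 1
appears, and only its mean is used.
\end{itemize}

\noindent
The heavier methods do give more in return. The embedding, for instance,
determines the growth rate of each rival's sales. Such rates are not
part of the monopoly theorem, and this paper does not derive them.

Finally, the proof uses the order of the qualities and visibilities only
through $w_1>w_j$ for $j\geq2$. After relabeling, it thus covers the
known extension to an arbitrary fixed ranking $\sigma$ (see
\cite[Section 2]{Maldonado}): If one product has a strictly larger value
of $v_{\sigma_i}q_i$ than all the others, and its initial appeal is
positive, then its market share tends to one almost surely.

\newpage
\section*{Proofs}

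\begin{proof}[Proof of Lemma \ref{lem:next}]
The appeals stay fixed until the next purchase. Until then, with
$S=\sum_j v_ja_j$, each participant buys product $i$ with probability
$w_ia_i/S$ and buys nothing with probability $1-W/S$. Since
$W\geq w_1A_1>0$, the probability that a next purchase occurs and goes
to product $i$ is
\[
\sum_{m\geq0}\Bigl(1-\frac WS\Bigr)^m\,\frac{w_ia_i}{S}=\frac{w_ia_i}{W}.
\]
These probabilities add up to one, so a next purchase occurs almost
surely. By induction there are infinitely many.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lost}]
Let $Y_k=(1-R_k)/a_1$, where $a_1$ is the appeal of product 1 just
before purchase $k$. The nonzero terms of the sequence $Y_0,Y_1,\dots$
are, in order, $1/A_1$, $1/(A_1+1)$, and so on. Hence, for every $K$,
\begin{equation}\label{eq:path}
\sum_{k<K}Y_k\leq\sum_{k<K}\frac1{A_1+k}.
\end{equation}
Write $\E_k$ for the expectation given the products bought in purchases
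$0,\dots,k-1$. These determine the current appeals, which satisfy
$\sum_j a_j=A+k$. By Lemma \ref{lem:next}, we have $\E_k[Y_k]=w_1/W$ and
$\E_k[R_k]=\sum_{j\geq2}w_ja_j/W$. Thus \eqref{eq:gap} gives
\begin{equation}\label{eq:step}
\E_k[Y_k]-\frac1{A+k}
=\frac{\sum_{j\geq2}(w_1-w_j)a_j}{(A+k)\,W}
\geq\delta\,\frac{\E_k[R_k]}{A+k}.
\end{equation}
Take expectations in \eqref{eq:step}, sum over $k<K$, and apply
\eqref{eq:path}:
\[
\delta\sum_{k<K}\frac{\E[R_k]}{A+k}
\leq\sum_{k<K}\left(\frac1{A_1+k}-\frac1{A+k}\right).
\]
The terms on the right are $O(1/k^2)$, and the lemma follows on letting
$K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:monopoly}]
By Lemma \ref{lem:lost} and monotone convergence, $\sum_k R_k/(A+k)$ has
finite expectation, so it is finite almost surely. We conclude as in
Kronecker's lemma. For $m\leq K$,
\[
\frac1{A+K}\sum_{k<K}R_k\leq\frac m{A+K}+\sum_{k\geq m}\frac{R_k}{A+k}.
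\]
Letting $K\to\infty$ and then $m\to\infty$ shows that the rivals receive
$o(K)$ of the first $K$ purchases. The number of purchases tends to
infinity with $t$ by Lemma \ref{lem:next}, so the market share of
product 1 tends to one. It follows that $a_{j,t}/a_{1,t}\to0$ for every
$j\geq2$, which gives the other two limits.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:optimal}]
Under any policy, given the past and the ranking shown, participant
$t+1$ buys with probability $\sum_i p_{i,t}q_i\leq q_1$. Under the
quality ranking, this probability tends to $q_1$ almost surely by
Theorem \ref{thm:monopoly}. It is bounded, so its expectation also tends
to $q_1$. Summing over $t<T$ proves both claims.
\end{proof}

\end{document}
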